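\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\OO}{\mathcal O}
\newcommand{\NN}{\mathcal N}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Limits of Distributed Functional Optimization under One-Sided Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu, Shi, Yuan and Ho state an $\OO(1/\sqrt T)$ bound on the average squared gradient for distributed functional gradient descent (DFGD) on Hilbert spaces. They define smoothness by a quadratic upper bound alone, which is all that centralized gradient descent needs. We study what gossip algorithms can achieve under this assumption and bounded gradients. With at least three agents in infinite dimension, and for almost all symmetric time-varying weights, no deterministic division-free gossip algorithm can guarantee a small gradient, whatever the number of rounds. If an iterate only has to be close to a point with a small gradient, DFGD does have the rate $1/\sqrt T$. This rate is exact, for the best constant stepsize, for every fixed method in a class of time-invariant linear methods on static undirected networks, unless the method averages exactly. The class includes gradient tracking and EXTRA, which attain $1/T$ when gradients are Lipschitz. Finally, repeated gossip with random scaling of the messages gives expected squared gradient $\OO(\log T/T)$ in every Hilbert space.
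\end{abstract}

\section{Introduction}
Most multi-agent optimization methods descend from the scheme of Nedi\'c and Ozdaglar \cite{no}, in which agents alternate local gradient steps with weighted averaging. The agents then agree only approximately, and each local gradient is evaluated at a slightly different point. Yu, Shi, Yuan and Ho \cite{src} extend this scheme to function spaces. Their Theorem~2 gives the rate $\OO(1/\sqrt T)$ for the average squared gradient along DFGD, for nonconvex functionals that are Lipschitz and $L$-smooth.

Smoothness in \cite[Definition~5]{src} is a quadratic \emph{upper} bound. The proof of Theorem~2 there uses a Lipschitz gradient, deduced from \cite[Corollary~3.5.7]{zal}. That corollary concerns convex functions, and for nonconvex ones the two conditions differ. The one-sided condition is worth keeping. It gives centralized gradient descent its $1/T$ rate, and it survives taking soft minima. It therefore holds uniformly for smoothings of the truncated quadratic loss, one of the motivating examples of \cite{src}. We ask what rates are possible over a network under this condition.

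For Lipschitz gradients the picture is known. Distributed gradient descent attains $T^{-2/3}$ \cite{kol}, while gradient tracking, EXTRA and exact diffusion \cite{dig,extra,ed} attain $1/T$ \cite{ay}. The opposite one-sided condition, weak convexity, is treated in \cite{dd} and, over networks, in \cite{cgs}. For general Lipschitz functions, decentralized methods target the weaker notion of Goldstein stationarity (see \cite{wan}), and deterministic algorithms face obstacles even with one agent \cite{jor,kor}. Our class is easy for one agent, so the obstacles found here come entirely from inexact agreement.

The paper makes three contributions, all under one-sided smoothness and bounded gradients.
\begin{itemize}
\item We consider deterministic algorithms that communicate by weighted averaging and compute with sums, products and comparisons. With $m\ge3$ agents, in infinite dimension and for almost all symmetric time-varying weights, each has an instance on which the gradient stays above a constant independent of $T$ (Theorem~\ref{t:imp}). For the usual linear methods, dimension $m+1$ suffices.
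\item For near-stationarity, the rate and stepsize of \cite{src} are valid on all the networks considered there (Theorem~\ref{t:up}). No fixed time-invariant method in the sense of Definition~\ref{d:lti} improves this rate unless it averages exactly (Theorem~\ref{t:low}). In particular, gradient tracking loses its advantage over DFGD.
\item A randomized linear variant of DFGD, with $\OO(\log T)$ gossip rounds per step, has expected squared gradient $\OO(\log T/T)$ with no dependence on the dimension (Theorem~\ref{t:rand}).
\end{itemize}

\noindent\textbf{Notation:} $\HH$ is a real Hilbert space, and $\nabla F(f)\in\HH$ is the Fr\'echet derivative of $F$ at $f$. A bar denotes the average over the agents. We write $\one$ for the all-ones vector and $E=\one\one^\top/m$.

\section{Problem setting}
The agents minimize $J=\frac1m\sum_{i=1}^mJ_i$ over $\HH$, and only agent $i$ can evaluate $J_i$ and $\nabla J_i$. (The objective of \cite{src} is $mJ$.) Communication in round $t$ uses a nonnegative matrix $P_t$.

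\begin{ass}\label{a:net}
Every $P_t$ is doubly stochastic. Its diagonal entries and its nonzero entries are at least $\zeta>0$. For each $k\ge0$, the links used in rounds $kB+1,\dots,(k+1)B$ form a strongly connected graph.
\end{ass}

Under this assumption, $Q=P_t\cdots P_s$ satisfies
\begin{equation}\label{mix}
|[Q]_{ij}-1/m|\le\omega\gamma^{t-s},
\end{equation}
where $\omega=(1-\frac{\zeta}{4m^2})^{-2}$ and $\gamma=(1-\frac{\zeta}{4m^2})^{1/B}$; see \cite{rnv} or \cite[Lemma~2]{src}.

\begin{defi}
The class $\FF(L,G,\Delta)$ consists of the tuples $(J_1,\dots,J_m)$ of continuously differentiable functionals with $\|\nabla J_i\|\le G$, $J(0)-\inf J\le\Delta$, and
\begin{equation}\label{U}
J_i(y)\le J_i(x)+\ip{\nabla J_i(x)}{y-x}+\tfrac L2\|y-x\|^2
\end{equation}
for all $x,y\in\HH$. We set $G_0=\min\{G,\sqrt{L\Delta}\}$.
\end{defi}

Inequality \eqref{U} is \cite[Definition~5]{src} with the derivative in place of the convex subgradient, as the nonconvex case requires. It says that $J_i-\frac L2\|\cdot\|^2$ is concave. Starting from $f_{i,1}=0$, DFGD is
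\[
f_{i,t+1}=\sum_{j=1}^m[P_t]_{ij}\big(f_{j,t}-\eta\nabla J_j(f_{j,t})\big).
\]
Besides $\|\nabla J(f)\|$, we use the near-stationarity measure (cf.\ \cite{dd,ks})
\[
\NN(f)=\inf_{y\in\HH}\max\{\|\nabla J(y)\|,\ L\|y-f\|\}.
\]
It is $L$-Lipschitz and at most $\|\nabla J(f)\|$. If $\nabla J$ is $L$-Lipschitz, then also $\NN(f)\ge\frac12\|\nabla J(f)\|$, so the two measures are equivalent in the classical setting.

\section{Deterministic gossip algorithms over time-varying networks}
We first show that the gradient bound of \cite[Theorem~2]{src} needs more than \eqref{U}, even on one fixed instance.

\begin{pro}
There are a static two-agent network and an instance in $\FF(1,1,1)$ on $\RR$ such that, for every $T$, DFGD with the stepsize $\eta=1/(2\sqrt{T+3})$ of \cite{src} satisfies $|J'(f_{i,t})|\ge1/(2\log(2/\eta))$ for all $i$ and all $t\ge2$.
\end{pro}
\begin{proof}
Let $\rho=0$ on $(-\infty,0]$ and $\rho(r)=1/\log(1/r)$ on $(0,1/e]$. Beyond $1/e$, let $\rho$ fall with slope $-1$ to zero and stay there. Put $J_1(x)=-x-\int_0^{-x}\rho$ and $J_2(x)=J_1(-x)$. The derivative $J_1'(x)=-1+\rho(-x)$ lies in $[-1,0]$ and has slope at most $1$. Also $J(x)=-\frac12\int_0^{|x|}\rho\ge-1$.

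Take off-diagonal weights $1/4$. By induction, $f_{1,t}=-f_{2,t}\ge0$ and $f_{1,t+1}=(f_{1,t}+\eta)/2$. Hence $|f_{i,t}|\in[\eta/2,\eta]$ for $t\ge2$, and $|J'(f_{i,t})|\ge\rho(\eta/2)/2$.
\end{proof}

One might hope to repair this by tracking gradients or by gossiping longer. The following class allows both.

\begin{defi}\label{d:alg}
In a \emph{division-free gossip algorithm} with $T$ rounds, each agent runs its own finite decision tree on scalars and vectors. It may load constants, add, multiply by a scalar, take inner products, branch on the sign of a scalar, and evaluate $J_i$ and $\nabla J_i$ at a vector it holds. At the end of round $t$, each agent $j$ submits a tuple $M_j$ of scalars and vectors, in a format fixed for that round, and agent $i$ receives $\sum_j[P_t]_{ij}M_j$. The trees may depend on $L,G,\Delta,T$ and the graphs, but not on the weights or the instance.
\end{defi}

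Fix any undirected graphs for rounds $1,\dots,T$. Let $W$ list the weights $[P_t]_{ij}=[P_t]_{ji}$ of all their edges, the diagonals being determined by the row sums. Choose orthonormal vectors $e_0,e_1,\dots,e_m$ orthogonal to the finitely many constant vectors of the algorithm. Define the base instance
\[
J_i^0(x)=\psi_0(\ip{x}{e_i}),
\]
where $\psi_0'=-G_0/2$ on $(-\infty,0]$, and $\psi_0'$ then rises with slope $L/2$ to zero and stays there. Let $Z_i$ be the finite set of all vectors that agent $i$ holds during the run on this instance.

The next proposition says that the agents never agree exactly on a useful point. Its proof is an algebraic form of the coordinated attack argument \cite{hm}.

\begin{pro}\label{p:agree}
Let $m\ge3$. For Lebesgue almost every $W$, every $z\in\bigcap_iZ_i$ is orthogonal to $e_1,\dots,e_m$.
\end{pro}
\begin{proof}
Since $\psi_0$ is piecewise quadratic, an evaluation by agent $i$ can be replaced by arithmetic and branching with the extra constant $e_i$. Fix one branch in each agent's tree, and execute these branches without checking the tests. Every computed vector is then a polynomial in $W$, defined for all real $W$.

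Suppose that one polynomial $z$ is computed by all agents, possibly at different times. Let $z^{(t)}$ be obtained from $z$ by setting the edge weights of all rounds after $t$ to zero, so that $z^{(T)}=z$. The mixing matrix in those rounds is the identity. Hence everything that agent $k$ computes depends on the weights of round $t$ only through row $k$ of $P_t$, that is, through the edges at $k$. As $m\ge3$, every edge misses some agent. So $z^{(t)}$ depends on no weight of round $t$, and $z^{(t)}=z^{(t-1)}$.

It follows that $z=z^{(0)}$. With all weights zero, the vectors of agent $k$ lie in the span of $e_k$ and the original constants. Taking $k\ne j$ gives $\ip{z}{e_j}=0$ for each $j$.

There are finitely many branches, hence finitely many polynomials. Outside a null set of $W$, two of them take the same value only if they are identical.
\end{proof}

We now place a large gradient at every point that some agent has missed. Hiding a slope in an unexplored direction is a standard resisting-oracle device; see \cite{jor,ks}.

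\begin{thm}\label{t:imp}
Let $m\ge3$ and $\dim\HH=\infty$. Fix $T$, undirected graphs for the $T$ rounds, and a deterministic division-free gossip algorithm. For almost every $W$ there is an instance in $\FF(L,G,\Delta)$ on which every vector $z$ held by any agent satisfies
\[
\|\nabla J(z)\|\ge G_0/(4m).
\]
If the algorithm loads no nonzero constant vector, then $\dim\HH\ge m+1$ suffices.
\end{thm}
\begin{proof}
Take $W$ as in Proposition~\ref{p:agree} and let $Z=\bigcup_iZ_i$. All of $Z$ is orthogonal to $e_0$. Using radial bumps, choose a smooth $\beta_i:\HH\to[-1,1]$, with bounded first and second derivatives, that equals $-1$ near $Z_i$ and $1$ near $Z\setminus Z_i$.

For small $a>0$ define $\varphi$ as follows. It vanishes on $(-\infty,0]$. Its derivative falls linearly to $-G_0/4$ on $[0,a]$, then rises with slope $L/16$ to zero and stays there. Put
\[
\theta_i(x)=\ip{x}{e_0}+a\beta_i(x),\qquad J_i=J_i^0+\varphi\circ\theta_i.
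\]
For $a$ small enough, $\|\nabla\theta_i\|\le2$ and $\nabla\theta_i$ is $(L/G_0)$-Lipschitz. Then $\|\nabla J_i\|\le G_0$. The function $\varphi\circ\theta_i$ exceeds its linearization at $x$ by at most
\[
\Big(\frac{L}{32}\cdot4+\frac{G_0}{4}\cdot\frac{L}{2G_0}\Big)\|y-x\|^2=\frac L4\|y-x\|^2,
\]
and the same bound holds for $J_i^0$. This gives \eqref{U}. Moreover, for small $a$,
\[
J(0)-\inf J\le\frac{G_0^2}{4L}+\frac{G_0^2}{2L}+\frac{G_0a}{8}\le\Delta.
\]

On $Z_i$ we have $\theta_i=-a$, so $J_i=J_i^0$ near $Z_i$. All evaluations are therefore unchanged, and so is the run. Let $z\in Z$. If $z\notin Z_i$, then $\nabla(\varphi\circ\theta_i)(z)=-\frac{G_0}4e_0$. So if some agent misses $z$, then $\ip{\nabla J(z)}{e_0}\le-G_0/(4m)$. Otherwise Proposition~\ref{p:agree} gives $\ip{\nabla J(z)}{e_1}=-G_0/(2m)$.
\end{proof}

The theorem applies even to complete graphs with weights arbitrarily close to $1/m$. The restriction on the algorithm cannot be dropped. An agent can send $(x,1)$ in a slot of its own, and a neighbor that is allowed to divide recovers $x$ exactly, as in push-sum \cite{kdg}. The agents can then relay all gradients and simulate centralized gradient descent. The same is true if they can read unweighted messages.

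\section{The exact rate of near-stationarity}
\subsection{Upper bound}
Under \eqref{U}, gradients at nearby points may be far apart. They still give an approximate upper model of $J$.

\begin{lem}\label{l:model}
Let $\|f_i-x\|\le r$ for all $i$, and let $g=\frac1m\sum_i\nabla J_i(f_i)$. Then, for all $y$,
\[
J(y)\le J(x)+\ip{g}{y-x}+\tfrac L2\|y-x\|^2+2Gr.
\]
\end{lem}
\begin{proof}
We have $J_i(y)\le J_i(f_i+y-x)+Gr$. Apply \eqref{U} at $f_i$, use $J_i(f_i)\le J_i(x)+Gr$, and average over $i$.
\end{proof}

Define the envelope $J^\sharp(x)=\max_y\{J(y)-L\|y-x\|^2\}$. The maximized function is $L$-strongly concave. Its maximizer $\hat x$ satisfies $\nabla J(\hat x)=2L(\hat x-x)$ and $J(\hat x)-J(x)\ge\frac{3L}2\|\hat x-x\|^2$. Hence $\NN(x)\le2L\|\hat x-x\|$. In the setting of Lemma~\ref{l:model}, taking $y=\hat x$ gives
\begin{equation}\label{corr}
\ip{g}{\hat x-x}\ge L\|\hat x-x\|^2-2Gr.
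\end{equation}

Read backward in time, descent on $J$ is an approximate subgradient method for the weakly convex function $-J$. The next proof applies the envelope argument of Davis and Drusvyatskiy \cite{dd} in that direction.

\begin{thm}\label{t:up}
On an instance in $\FF(L,G,\Delta)$, let iterates with $f_{i,1}=0$ satisfy
\begin{equation}\label{hyp}
\bar f_{t+1}=\bar f_t-\eta g_t,\qquad\|f_{i,t}-\bar f_t\|\le\tau\eta G,
\end{equation}
where $g_t=\frac1m\sum_i\nabla J_i(f_{i,t})$. Then, for every agent $\ell$,
\begin{align*}
\frac1T\sum_{t=1}^T\NN(f_{\ell,t})^2\le{}&\frac{4\Delta+G^2/L}{\eta T}+(16\tau+20)L\eta G^2\\
&+2(L\tau\eta G)^2+\frac{2G^2}{T}.
\end{align*}
Under Assumption~\ref{a:net}, DFGD satisfies \eqref{hyp} with $\tau=m\omega/(1-\gamma)$. For $\eta=1/(2L\sqrt{T+3})$ the bound is $\OO(1/\sqrt T)$.
\end{thm}
\begin{proof}
Let $x=\bar f_{t+1}$, so that $\bar f_t=x+\eta g_t$. Use $\hat x$ as a candidate in $J^\sharp(\bar f_t)$, and then apply \eqref{corr} with $r=(\tau+1)\eta G$:
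\begin{align*}
J^\sharp(\bar f_t)&\ge J(\hat x)-L\|\hat x-x-\eta g_t\|^2\\
&\ge J^\sharp(x)+2L\eta\ip{g_t}{\hat x-x}-L\eta^2G^2\\
&\ge J^\sharp(x)+\tfrac\eta2\NN(x)^2-(4\tau+5)L\eta^2G^2.
\end{align*}
Sum over $t<T$, using $J^\sharp(0)\le J(0)+G^2/(4L)$ and $J^\sharp\ge\inf J$. The bound follows from $\NN(\bar f_1)\le G$ and $\NN(f_{\ell,t})^2\le2\NN(\bar f_t)^2+2(L\tau\eta G)^2$.

For DFGD, $f_{i,t}=-\eta\sum_{k<t}\sum_j[P_{t-1}\cdots P_k]_{ij}\nabla J_j(f_{j,k})$. Double stochasticity and \eqref{mix} give \eqref{hyp}.
\end{proof}

\subsection{Lower bound for time-invariant methods}
\begin{defi}\label{d:lti}
A \emph{time-invariant method} is a sequence of commuting symmetric $m\times m$ matrices $A_1,A_2,\dots$ with $A_k\one=\one$ and $\sum_kk\|A_k-E\|<\infty$. With stepsize $\eta$, its iterates are
\[
f_{i,t}=-\eta\sum_{k=1}^{t-1}\sum_{j=1}^m[A_k]_{ij}\nabla J_j(f_{j,t-k}).
\]
It is \emph{exact} if $A_k=E$ for all $k$, and \emph{inexact} otherwise.
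\end{defi}

The exact method is centralized gradient descent. Section~\ref{s:scen} puts the standard methods on static undirected networks into this form. Every time-invariant method satisfies \eqref{hyp} with $\tau=\sqrt m\sum_k\|A_k-E\|$.

Gradient tracking removes the disagreement caused by constant local gradients. We will instead sustain the disagreement with rotating gradients. Cycles on roots of unity were used against the heavy-ball method in \cite{gtd}. The following lemma supplies a suitable frequency for every inexact method.

\begin{lem}\label{l:root}
Let $a(z)=\sum_{k\ge1}a_kz^k$ be nonzero, with $\sum_kk|a_k|<\infty$. There are $n\ge3$ and $\xi\in\mathbb C$ with $\xi^n=1$, $a(\xi)\ne0$ and $|\arg a(\xi)|<\pi/n$.
\end{lem}
\begin{proof}
Consider the largest real value of $a$ on the closed unit disc. Since $a(0)=0$, the open mapping theorem shows that this value is positive and is attained at a point $z_0$ of the unit circle. By Dirichlet's approximation theorem, there are arbitrarily large $n$ with an $n$th root of unity $\xi$ such that $|\xi-z_0|\le2\pi/n^2$. As $a$ is Lipschitz on the disc, $a(\xi)\neq0$ and $\arg a(\xi)=\OO(n^{-2})$ for such large $n$.
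\end{proof}

\begin{pro}\label{p:trap}
For every inexact time-invariant method there are $\eta_0,\mu,C_0>0$ with the following property. For each $\eta\le\eta_0$ there is an instance in $\FF(1,C_0,C_0)$ on $\RR^4$ such that
\[
\|\nabla J(y)\|\ge\sqrt\eta/(2m)
\]
for every $y$ within distance $\mu\sqrt\eta/2$ of any iterate $f_{i,t}$, $t\ge1$.
\end{pro}
\begin{proof}
Write points as $(u,v,w)\in\mathbb C\times\RR\times\RR$. The agents will rotate in $u$. The coordinate $v$ is a clock that starts the rotation, and $w$ carries a slope that no agent sees.

\emph{Step 1: the rotation.} The $A_k$ have a common eigenvector $s\perp\one$ whose eigenvalues $a_k$ are not all zero. Normalize it so that $\max_i|s_i|=1$. Let $\Lambda=\sum_k|a_k|$, and fix $\alpha\in(0,\frac12]$ with $\alpha^2\Lambda\le\frac18$. With $n,\xi$ from Lemma~\ref{l:root}, set $V=\{\alpha z:z^n=1\}$ and
\[
p_t=\alpha\xi^{-t}\in V,\qquad q_t=\sum_{k<t}a_kp_{t-k}=p_t\sum_{k<t}a_k\xi^k.
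\]
Then $|\ip{p}{q_t}|\le\frac18$ for all $p\in V$, and $q_t/p_t\to a(\xi)$. By Lemma~\ref{l:root}, there are $K\ge2$ and $\mu\in(0,\frac1{16}]$ such that, for $t\ge K$ and $p\in V\setminus\{p_t\}$,
\begin{equation}\label{lead}
\ip{p_t}{q_t}\ge2\mu,\qquad\ip{p_t}{q_t}\ge\ip{p}{q_t}+\mu.
\end{equation}
Choose $\eta_0$ with $\eta_0K^2\le1$, $\eta_0\alpha\Lambda\le\frac12$ and $\sqrt{\eta_0}\le\alpha/4$.

\emph{Step 2: the instance.} For $1\le t\le K$ let $c_t(v)=\sum_{k=t}^{K-1}(\eta k^2/2-v)$, so that $c_K=0$. Agent $i$ has three kinds of affine pieces:
\begin{align*}
&s_i\ip{p_t}{u}+c_t(v),\quad1\le t<K &&\text{(start-up)},\\
&s_i\ip{p}{u},\quad p\in V &&\text{(polygon)},\\
&s_i^2(\mu\eta+\sqrt\eta\,w) &&\text{(hidden)}.
\end{align*}
Let $\delta=\frac14\mu\eta\min_{s_i\ne0}s_i^2$. Add independent uniform variables on $[0,\delta]$ to the pieces, and let $H_i$ be the expected maximum. Then $H_i$ is convex and continuously differentiable. Its gradient is a convex combination of the gradients of the \emph{active} pieces, meaning those within $\delta$ of the maximum. Define
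\[
J_i(u,v,w)=\psi(v)+\chi(|(u,w)|)-H_i(u,v,w).
\]
Here $\psi'=-K$ on $(-\infty,1]$, $\psi'(v)=v-K-1$ on $[1,K+1]$, and $\psi=0$ afterwards. The function $\chi$ vanishes on $[0,1]$ and has $\chi'(r)=\min\{r-1,1\}$ for $r\ge1$.

The sum of the first two terms has a $1$-Lipschitz gradient and $-H_i$ is concave, so \eqref{U} holds with $L=1$. Also $\|\nabla J_i\|\le K+2$. To bound the gap, note that
\[
H_i\le\tfrac12|(u,w)|+1+\max_{t\le K}c_t(v).
\]
The function $\psi-\max_tc_t$ is nonincreasing and eventually zero, and $\chi(r)-r/2\ge-1$. Hence $J_i\ge-2$. Since $J_i(0)\le\psi(0)=K+K^2/2$, we may take $C_0=K^2+K+2$.

\emph{Step 3: the trajectory.} We claim that
\[
f_{i,t}=(\eta s_iq_t,v_t,0),\quad\nabla J_i(f_{i,t})=(-s_ip_t,-d_t,0),
\]
where $v_t=\eta\sum_{k<t}d_k$, with $d_t=t$ for $t<K$ and $d_t=-\psi'(v_t)\ge0$ for $t\ge K$. Since $A_ks=a_ks$ and $A_k\one=\one$, the gradient formula before time $t$ gives the formula for $f_{i,t}$. It remains to compute the gradient there. The term $\chi$ vanishes nearby, because $\eta|q_t|\le\frac12$.

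Let $t<K$. Then $v_t=\eta t(t-1)/2\le\frac12$. The difference $c_k(v_t)-c_{k+1}(v_t)=\eta k^2/2-v_t$ is at least $\eta/2$ for $k\ge t$ and at most $-\eta/2$ for $k<t$. So $c_t$ exceeds every other $c_k$, including $c_K=0$, by at least $\eta/2$. All other terms in the pieces have absolute value at most $\eta/8$. Thus only the $t$th start-up piece is active, and $\partial_vJ_i=-K+(K-t)=-t$.

Let $t\ge K$. Then $v_t\ge v_K$, so $c_k(v_t)\le-\eta/2$ for $k<K$. Each start-up piece thus trails a polygon piece by $\eta/2$ and is inactive. If $s_i\ne0$, then by \eqref{lead} the polygon piece of $p_t$ leads the other polygon pieces and the hidden piece by at least $s_i^2\mu\eta>\delta$. If $s_i=0$, all those pieces vanish identically. The claim follows in both cases.

\emph{Step 4: nearby gradients.} Let $y=(u,v,w)$ be within $\mu\sqrt\eta/2$ of an iterate. Then $|(u,w)|<1$ and $|w|\le\mu\sqrt\eta/2$. If $v\le1$, then $\partial_vJ(y)\le-K+(K-1)=-1$, and we are done.

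If $v>1$, no start-up piece is active. Let $b=(u/|u|,0,1)$, with $u/|u|$ read as $0$ when $u=0$. Consider an agent with $s_i\ne0$. Its hidden piece has value at least $2\delta$, and its derivative along $b$ is $s_i^2\sqrt\eta$. Its largest polygon piece has value $M\ge\alpha|s_i||u|/2$, because $n\ge3$. An active polygon piece has value at least $\max\{\delta,M-\delta\}\ge M/2$. If there is such a piece, then $u\ne0$ and its derivative along $b$ is at least $\alpha|s_i|/4\ge s_i^2\sqrt\eta$.

Therefore $\ip{\nabla J_i(y)}{b}\le-s_i^2\sqrt\eta$, and this also holds when $s_i=0$. Averaging gives $\ip{\nabla J(y)}{b}\le-\sqrt\eta/m$. Since $\|b\|\le2$, the proof is complete.
\end{proof}

\begin{thm}\label{t:low}
Let $\dim\HH\ge4$. Fix an inexact time-invariant method and $L,G,\Delta>0$. There is $c>0$ such that, for every $T\ge1$ and every $\eta>0$, some instance in $\FF(L,G,\Delta)$ has
\[
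\min_{i}\min_{t\le T}\NN(f_{i,t})^2\ge c/\sqrt T.
\]
With Theorem~\ref{t:up}, the worst-case rate of the method at its best constant stepsize is therefore $\Theta(1/\sqrt T)$, both on average and for the best iterate.
\end{thm}
\begin{proof}
We treat three ranges of $\eta$. In the first two, all $J_i$ equal one function of a single coordinate with an $L$-Lipschitz derivative. The method is then gradient descent, and $\NN\ge|J'|/2$.

If $\eta\le1/(L\sqrt T)$, let $\varepsilon^2=G_0^2/(2\sqrt T)$. Let $J'=-\varepsilon$ up to the point $\eta\varepsilon T$, after which $J'$ rises with slope $L$ to zero. The gap is $\eta\varepsilon^2T+\varepsilon^2/(2L)\le\Delta$, and $|J'|=\varepsilon$ at the first $T$ iterates.

If $\eta\ge2/L$, let $J'=-G_0$ on $(-\infty,0]$, $J'=0$ on $[G_0/L,\eta G_0-G_0/L]$ and $J'=G_0$ on $[\eta G_0,\infty)$, with linear interpolation. The gap is $G_0^2/(2L)\le\Delta$. The iterates alternate between $0$ and $\eta G_0$, where $|J'|=G_0$.

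In the remaining range, let $\kappa=\min\{L,G/C_0,\Delta/C_0,L\eta_0/2\}$. Take the instance of Proposition~\ref{p:trap} for the stepsize $\kappa\eta\le\eta_0$, and multiply it by $\kappa$. The result lies in $\FF(L,G,\Delta)$, and with stepsize $\eta$ it produces the same iterates. At each of them,
\[
\NN^2\ge\min\Big\{\frac{L\mu}{2},\frac{\kappa}{2m}\Big\}^2\kappa\eta .
\]
Since $\eta>1/(L\sqrt T)$, the theorem follows.
\end{proof}

\section{Randomized distributed functional gradient descent}
Theorem~\ref{t:imp} exploits the fact that the agents cannot reach the same point. With randomization, it is enough that their points have nearly the same distribution. Isotropic noise does not exist in infinite dimension, so we multiply each message by a random scalar. This randomizes the directions in which the agents can disagree. Random scaling is used for centralized nonsmooth problems in \cite{zc}, and repeated gossip between gradient steps in \cite{bbkw}.

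Fix a number $n$ of steps and put $\sigma=1/(232n^2)$. Let $R$ be the least positive integer with $m\omega\gamma^{R-1}\le\sigma^2$. Start from $h_{i,0}=0$. In step $k=1,\dots,n$, each agent $i$ does the following.
\begin{enumerate}
\item Draw $U_i,U_i'$ independently and uniformly from $[1-\sigma,1+\sigma]$.
\item Gossip the pair $(U_ih_{i,k-1},U_i'h_{i,k-1})$ for $R$ rounds.
\item Choose $f_{i,k}$ from the two resulting vectors by a private fair coin.
\item Set $h_{i,k}=f_{i,k}-\nabla J_i(f_{i,k})/L$.
\end{enumerate}
Once the random draws are fixed, this algorithm satisfies Definition~\ref{d:alg}. In this section the instance lies in $\FF(L,G,\Delta)$, and the matrices satisfy Assumption~\ref{a:net} and are fixed in advance. Write $g_k=\frac1m\sum_i\nabla J_i(f_{i,k})$.

\begin{pro}\label{p:tv}
For all $\ell$ and $k$,
\[
\EE\|\nabla J(f_{\ell,k})\|^2\le4m\,\EE\|g_k\|^2+16m\sigma G^2.
\]
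\end{pro}
\begin{proof}
Condition on the earlier steps, and let $Q$ be the product of the $R$ matrices of step $k$. Then $f_{i,k}$ has the law of $\sum_j[Q]_{ij}U_jh_{j,k-1}$, and $|m[Q]_{ij}-1|\le\sigma^2$ by \eqref{mix}.

The variables $m[Q]_{ij}U_j$ and $U_j$ are uniform on two intervals. Their endpoints differ by at most $2\sigma^2$ in total, and the longer interval has length at least $2\sigma$. So their total variation distance is at most $\sigma$. By independence over $j$, the laws of $f_{i,k}$ and $f_{\ell,k}$ are within $2m\sigma$ in total variation.

Let $b_i=\EE\nabla J_i(f_{i,k})$ and $V_i=\EE\|\nabla J_i(f_{i,k})-b_i\|^2$. Since $\|\nabla J_i-b_i\|^2$ takes values in $[0,4G^2]$,
\begin{align*}
\EE\|\nabla J(f_{\ell,k})\|^2&\le2\|\bar b\|^2+\frac2m\sum_i\EE\|\nabla J_i(f_{\ell,k})-b_i\|^2\\
&\le2\|\bar b\|^2+\frac2m\sum_iV_i+16m\sigma G^2.
\end{align*}
Let $X_i,X_i'$ be the gradients of $J_i$ at the two vectors of agent $i$. They are independent and have the same law. The coins give $\nabla J_i(f_{i,k})=\frac12(X_i+X_i')\pm\frac12(X_i-X_i')$ with independent signs. Averaging over the signs and applying Jensen's inequality,
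\[
\EE\|g_k\|^2\ge\|\bar b\|^2+\frac1{2m^2}\sum_iV_i.
\]
Combining the two bounds proves the proposition.
\end{proof}

\begin{thm}\label{t:rand}
Let the matrices $P_t$ be fixed in advance and satisfy Assumption~\ref{a:net}. For every Hilbert space, every instance in $\FF(L,G,\Delta)$ and every agent $\ell$,
\[
\frac1n\sum_{k=1}^n\EE\|\nabla J(f_{\ell,k})\|^2\le\frac{m(8L\Delta+G^2)}{n}.
\]
In terms of the number $T=nR$ of rounds, this is $\OO(\log T/T)$.
\end{thm}
\begin{proof}
We have $\max_i\|h_{i,k}\|\le(1+\sigma)\max_i\|h_{i,k-1}\|+G/L$, so $\|h_{i,k}\|\le3nG/L$ for $k\le n$. Put $x_k=\bar h_{k-1}$. The coefficients $m[Q]_{ij}U_j$ and $m[Q]_{ij}U_j'$ are within $3\sigma$ of $1$. Hence $\|f_{i,k}-x_k\|\le r:=9\sigma nG/L$.

The point $x_{k+1}$ is within $r$ of $x_k-g_k/L$. Lemma~\ref{l:model} therefore gives
\[
J(x_{k+1})\le J(x_k)-\frac{\|g_k\|^2}{2L}+3Gr.
\]
Summing over $k$,
\begin{equation}\label{desc}
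\frac1n\sum_{k=1}^n\|g_k\|^2\le\frac{2L\Delta}{n}+54\sigma nG^2.
\end{equation}
By Proposition~\ref{p:tv}, the average in the theorem is at most $8mL\Delta/n+232m\sigma nG^2$, which is the stated bound. Finally, $R=\OO(\log n)$.
\end{proof}

Inequality \eqref{desc} also holds when all $U_i=U_i'=1$, and \eqref{corr} implies $\NN(x_k)^2\le4\|g_k\|^2+16LGr$. So repeated gossip alone gives the rate $\OO(\log T/T)$ for $\NN^2$. This is consistent with Theorem~\ref{t:low}, where the method is fixed and only the stepsize depends on $T$.

\section{Typical scenarios}\label{s:scen}
\subsection{Standard decentralized methods}
Let $m\geq2$, let $P_t=P$ be symmetric and satisfy Assumption~\ref{a:net}, and put $\tilde P=(I+P)/2$. Started from zero, the standard methods have the following generating functions $\sum_kA_kz^k$.
\begin{center}
\begin{tabular}{ll}
DFGD & $zP(I-zP)^{-1}$\\
Gradient tracking \cite{dig} & $z(1-z)(I-zP)^{-2}$\\
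EXTRA \cite{extra} & $z(1-z)(I-2z\tilde P+z^2\tilde P)^{-1}$\\
Exact diffusion \cite{ed} & $z(1-z)\tilde P(I-2z\tilde P+z^2\tilde P)^{-1}$
\end{tabular}
\end{center}
On $\one$, each acts as $z/(1-z)$. On $\one^\perp$ the eigenvalues of $P$ lie in $(-1,1)$, so there are no poles in the closed unit disc and $A_k\to E$ geometrically. All four methods thus satisfy Definition~\ref{d:lti}. DFGD is inexact when $P\ne E$, and the other three are always inexact in our sense. Theorem~\ref{t:low} applies to them, also when $P$ is replaced by any fixed power. Their time-varying versions, with arbitrary prescribed stepsizes, fall under Theorem~\ref{t:imp}.

\subsection{Robust learning over reproducing kernel Hilbert spaces}
For $0<\nu\le1$, consider the smoothed truncated quadratic loss
\[
\mathcal L_\nu(r)=-\nu\log\big(e^{-r^2/(2\nu)}+e^{-1/(2\nu)}\big).
\]
With $\lambda=(1+e^{(r^2-1)/(2\nu)})^{-1}$, we have $|\mathcal L_\nu'|=|r|\lambda\le1$ and $\mathcal L_\nu''=\lambda-r^2\lambda(1-\lambda)/\nu\le1$. However, $\mathcal L_\nu''(1)=\frac12-\frac1{4\nu}$. For a kernel bounded by $1$, the local empirical risks therefore form an instance in $\FF(1,1,2)$ for every $\nu$. Bounds based on the Lipschitz constant of $\mathcal L_\nu'$ blow up as $\nu\to0$, whereas Theorems~\ref{t:up} and~\ref{t:rand} hold uniformly.

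\section{Conclusion}
Under the smoothness condition of \cite{src}, the rate $1/\sqrt T$ holds for near-stationarity, and no fixed inexact time-invariant method improves it. For the gradient itself, deterministic division-free gossip among three or more agents has no worst-case guarantee on generic symmetric time-varying networks in infinite dimension. Random scaling with repeated gossip recovers the centralized rate up to a logarithm and network constants. We have not determined whether that logarithm, or the factor $m$ in Theorem~\ref{t:rand}, is necessary.

\end{document}
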